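# CaliSGD: Beating the Central Limit Rate under Heterogeneous Sampling Costs via Calibrated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-aware importance sampling (IS) for stochastic gradient descent (SGD) is built around a central limit theorem: the averaged iterate has error of order $\mathrm{cost}^{-1/2}$, and the sampler determines the constant. We show that for finite sums the order itself can be improved without changing any SGD step. Our scheme, CaliSGD, removes a vanishing fraction of the mass from the suffix average, using only the sampled indices, their probabilities and the step sizes. For step sizes of order $k^{-\beta}$ and any adaptive sampler with probabilities at least of order $k^{-\eta}$, where $\eta<1-\beta<1/2$, its root mean squared error is $O(k^{-(\beta-\eta)})$. Under the hypotheses of Chen et al. (2023), this replaces the optimal constant of HeteRSGD by zero. We also find the limit that replaces the central limit theorem. For gradients with smoothness of any order $s>1$ and lazily updated samplers, an extrapolated version attains the rate $k^{-\beta s/2}$. No estimator based on the same trajectory has a better exponent in all dimensions.

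## 1 INTRODUCTION

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}$$

in which one evaluation of $\nabla f_i$ has an expected cost $c_i$ that varies with $i$. Chen et al. (2023) analyzed SGD with adaptive IS in this setting. They proved a central limit theorem (CLT) for averaged iterates, scaled by the square root of the cumulative cost. Their algorithm HeteRSGD learns the distribution $p_i\propto\|\nabla f_i(x^*)\|/\sqrt{c_i}$, which minimizes the limiting variance of the gradient.

That result optimizes the sampler for a fixed output rule, the uniform average. A uniform average ignores which components were drawn, although the algorithm knows both the draws and their probabilities. This raises a question:

*How accurately can the minimizer be recovered from a run of importance-sampled SGD, at no additional sampling cost?* (P)

Our answer rests on one observation. To leading order, the error of a block of iterates is an unknown linear function of a short vector that can be computed from the sampling record. Weights that cancel these vectors cancel the leading error for every objective at once. We call such weights *calibrated*.

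Our contributions are as follows.

1. Under the assumptions of Chen et al. (2023, Theorem 4.12), a calibrated convex average of the same iterates has error $O(k^{-(\beta-\eta)})$ in place of $k^{-1/2}$ (Theorem 4.1). The exponent can be arbitrarily close to $1$, and the sampler need not converge.
2. If the sampler converges to a positive distribution, the error multiplied by $\mathrm{cost}^{\beta}$ has an explicit deterministic limit (Theorem 4.2).
3. Under smoothness of order $s$ and lazy sampling, we obtain the rate $k^{-\beta s/2}$ (Theorem 5.1). A lower bound for arbitrary estimators matches this exponent (Theorem 5.2).

**Related Work.** The closest work is Chen et al. (2023). Mohri et al. (2026) give finite-time guarantees for cost-aware SGD, with cost $O(1/\varepsilon)$ for an optimality gap $\varepsilon$ in the strongly convex case. Aolaritei et al. (2025) learn an IS distribution jointly with the solution, and Wei et al. (2023) prove CLTs for general deterministic averaging weights. These results all have error of order $k^{-1/2}$ at best. Richardson–Romberg extrapolation (Dieuleveut et al., 2020) reduces the bias of SGD but leaves this fluctuation.

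Faster rates are known when the iteration is changed. Random reshuffling gives suffix averages with error of order $k^{-\beta}$ and a deterministic limit (Gürbüzbalaban et al., 2021), and it has recently been combined with extrapolation (Emmanouilidis et al., 2026). Gradient estimators with control variates converge linearly (Johnson and Zhang, 2013; Defazio et al., 2014), and we do not improve on those rates. Like Chen et al. (2023), we study SGD that samples with replacement and only reweights the sampled gradients.

Several of our tools have antecedents. Adjusting weights to match known means is the calibration of survey sampling (Deville and Särndal, 1992). In Monte Carlo integration, a growing number of such constraints can beat the square-root rate (Portier and Segers, 2019). Matching iterated integrals is the idea of cubature on Wiener space (Lyons and Victoir, 2004), and Hayakawa et al. (2022) use hypercontractivity to obtain positive cubature weights from i.i.d. samples. We need a version for adaptively sampled, dependent blocks. Section 5 also uses Carleman linearization and a perturbation expansion in the manner of Aguech et al. (2000).

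**Organization.** Section 2 gives the setting and Section 3 the algorithm. Section 4 states the convergence results, Section 5 treats higher smoothness and optimality, and Section 6 concludes. All proofs are in the appendices.

## 2 SGD UNDER HETEROGENEOUS COSTS

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The $\sigma$-algebra $\mathcal F_j$ contains everything observed through iteration $j$, including costs and auxiliary randomness.

> **Algorithm 1** SGD with adaptive sampling (Chen et al., 2023)
>
> **Require:** a deterministic $x_1$, step sizes $\alpha_j$, batch size $m$.
>
> For $j=1,2,\dots$:
> 1. Choose an $\mathcal F_{j-1}$-measurable probability vector $p^j$.
> 2. Draw $m$ independent indices from $p^j$. Set $v_i^j=(\text{number of draws equal to } i)/(mp_i^j)$.
> 3. Set $g_j=\frac1n\sum_i v_i^j\nabla f_i(x_j)$ and $x_{j+1}=x_j-\alpha_jg_j$.

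Note that $\mathbb E[v_i^j|\mathcal F_{j-1}]=1$. We put $\bar v^j=\frac1n\sum_iv_i^j$.

**Assumption 2.1.** *The evaluations of $\nabla f_i$ have i.i.d. positive costs with finite mean $c_i$, independent of the past and of the current draws.*

The cost of producing $x_1,\dots,x_k$ is denoted by $\mathrm{cost}_k$. It satisfies $\mathbb E[\mathrm{cost}_k]\le mk\max_ic_i$.

**Assumption 2.2.** *$f$ is $\mu$-strongly convex with minimizer $x^*$, and each $f_i$ is $L$-smooth.*

**Assumption 2.3.** *$\alpha_j=\alpha_1j^{-\beta}$ and $p_i^j\ge w_j/n$ with $w_j=w_1j^{-\eta}$. Here $\alpha_1>0$, $w_1\in(0,1]$, $\beta\in(1/2,1)$ and $0\le\eta<1-\beta$.*

**Assumption 2.4** (smoothness of order $s>1$)**.** *There are polynomial maps $P_i$ of degree at most $r:=\lceil s\rceil-1$ such that $\|\nabla f_i(x^*+y)-P_i(y)\|\le L'\|y\|^s$ for all $y$ and $i$.*

Lipschitz Hessians give Assumption 2.4 with $s=2$. Let $H=\nabla^2f(x^*)$ and

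$$c(p)=\sum_ip_ic_i,\qquad G(p)=\sum_i\frac{\nabla f_i(x^*)\nabla f_i(x^*)^T}{n^2p_i},\qquad \rho(p)=c(p)\operatorname{Tr}G(p).$$

Let $\bar x_{k,\gamma}$ be the uniform average of $x_j$ over $\gamma k<j\le k$. Theorem 4.12 of Chen et al. (2023) states that HeteRSGD satisfies

$$\sqrt{\mathbb E[\mathrm{cost}_k]}\;\mathbb E\|H(\bar x_{k,\gamma}-x^*)\|\le\sqrt{\frac{\min_p\rho(p)}{1-\gamma}}+o(1), \tag{2.1}$$

with a polynomially decaying remainder. Its hypotheses include $0<\eta<\min(\beta/7,1-\beta,\beta-1/2)$, and they imply Assumptions 2.1–2.4 with $s=2$. Their CLT (Theorem 4.8) shows that the left side of (2.1) does not tend to zero. A better rate therefore requires a different output.

## 3 THE CaliSGD ALGORITHM

Fix $\gamma\in(0,1)$ and a large horizon $k$.

**Blocks.** Set

$$h=\lceil\alpha_k^{-1}\log^2k\rceil,\qquad B=\lfloor(1-\gamma)k/h\rfloor,\qquad R=\lceil\log^3k\rceil,\qquad\Lambda=k^R.$$

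Let $t_b=k+1-(B+1-b)h$ and $J_b=\{t_b,\dots,t_{b+1}-1\}$ for $0\le b\le B$. For $b\geq1$, let $X_b$ be the average of $x_j$ over $J_b$.

**Features.** A *letter* is a real sequence $\sigma=(\sigma_j)$, and a *word* is a finite list of letters $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^\ell)$. For $j\in J_b$ define

$$S^b_{\boldsymbol\sigma}(j)=\sum_{t_{b-1}\le l_1<\dots<l_\ell<j}\sigma^1_{l_1}\cdots\sigma^\ell_{l_\ell}.$$

Given a set of words $\mathcal W$, the feature vector of block $b$ is

$$\psi_b=\Big(\frac1h\sum_{j\in J_b}S^b_{\boldsymbol\sigma}(j)\Big)_{\boldsymbol\sigma\in\mathcal W}. \tag{3.1}$$

In Section 4, $\mathcal W$ consists of the $nR$ words $(\sigma^{(i)},\alpha,\dots,\alpha)$ of length at most $R$, where $\sigma^{(i)}_j=\alpha_j(v_i^j-\bar v^j)$ and $\alpha=(\alpha_j)$.

**Weights.** We solve the linear program

$$\max_{\omega\in[0,1]^B}\ \sum_{b=1}^B\omega_b-\Lambda\Big\|\sum_{b=1}^B\omega_b\psi_b\Big\|_1. \tag{3.2}$$

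The first term rewards keeping blocks, and the second forces their features to cancel.

> **Algorithm 2** CaliSGD
> 1. Run Algorithm 1 up to $x_k$, with any sampler.
> 2. Compute the features (3.1).
> 3. Let $\omega$ be the maximizer of (3.2) with least Euclidean norm. If $\sum_b\omega_b<B/2$, reset $\omega=(1,\dots,1)$.
> 4. Set $\hat\omega_b=\omega_b/\sum_{b'}\omega_{b'}$ and return $\hat x_{k,\gamma}=\sum_b\hat\omega_bX_b$.

The weights depend only on the indices, probabilities and step sizes. Computing them requires no gradient evaluation and no knowledge of $\mu$, $L$ or $H$, and the work does not depend on $d$.

## 4 CONVERGENCE ANALYSIS

### 4.1 Finite-Time Bound

**Theorem 4.1.** *Suppose Assumptions 2.1–2.4 hold with $s=2$, and let $\gamma\in(0,1)$. There is a constant $C$ such that, for every sampler and all $k\ge C$,*

$$\|\hat x_{k,\gamma}-x^*\|_{L^2}\le Ck^{-(\beta-\eta)}.$$

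*The constant depends only on $n,m,\gamma,\alpha_1,\beta,w_1,\eta,\mu,L,L'$ and on upper bounds for $\|x_1-x^*\|$ and $\max_i\|\nabla f_i(x^*)\|$. In particular, for HeteRSGD under the hypotheses of (2.1),*

$$\sqrt{\mathbb E[\mathrm{cost}_k]}\;\mathbb E\|H(\hat x_{k,\gamma}-x^*)\|=O\big(k^{-(\beta-1/2-\eta)}\big)\longrightarrow0. \tag{4.1}$$

The main step is to show that (3.2) cancels the features while keeping a $1-o(1)$ fraction of the mass. The features are badly conditioned, and their law changes with the sampler. We therefore use a duality argument that needs only a comparison of their first and second conditional moments. See Appendices A and B.

### 4.2 Local Convergence

Let $\Sigma(p)$ solve $H\Sigma+\Sigma H=G(p)$. For a matrix $\Sigma$, let $T[\Sigma]=\sum_{a,a'}\Sigma_{aa'}\,\partial_a\partial_{a'}\nabla f(x^*)\in\mathbb R^d$.

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $f$ is $C^3$ near $x^*$ and that $p^j\to p^*$ almost surely, where $p^*$ is deterministic with positive entries. Then, in probability,*

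$$\mathrm{cost}_k^{\beta}\,(\hat x_{k,\gamma}-x^*)\longrightarrow-\frac{\alpha_1C_{\beta,\gamma}}{2m^{1-\beta}}\,c(p^*)^\beta H^{-1}T[\Sigma(p^*)],\qquad C_{\beta,\gamma}=\frac{1-\gamma^{1-\beta}}{(1-\beta)(1-\gamma)}.$$

The Gaussian term of the CLT has disappeared, and so has the loss $k^\eta$. What remains is the bias caused by the third derivative. Under the hypotheses of (2.1), HeteRSGD meets the condition on $p^j$ whenever no $\nabla f_i(x^*)$ vanishes (Chen et al., 2023, Proposition 4.6). The proof is in Appendix B.

### 4.3 Comparison with HeteRSGD

Uniform averaging needs an expected cost of order $\varepsilon^{-1}$ to reach mean squared error $\varepsilon$. Theorem 4.1 reduces this to $O(\varepsilon^{-1/(2(\beta-\eta))})$, and the exponent approaches $1/2$ as $\beta\to1$. This is consistent with the statistical optimality of averaging (Duchi and Ruan, 2021). Those lower bounds perturb an unknown sampling law, whereas here the law is known.

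The best sampler changes too. With $\|T\|=\max_{\|y\|=1}\|T[yy^T]\|$, the identity $2\operatorname{Tr}(H\Sigma)=\operatorname{Tr}G$ gives

$$c(p)^\beta\|T[\Sigma(p)]\|\le\frac{\|T\|}{2\mu}\rho_\beta(p),\qquad\rho_\beta(p):=c(p)^\beta\operatorname{Tr}G(p).$$

For $d=1$, the left side is exactly proportional to $\rho_\beta(p)$. Chen et al. (2023, Section 5) introduced $\rho_\beta$ for individual iterates. It is this metric, rather than $\rho$, that controls calibrated averages.

These gains concern large budgets. Our threshold for $k$ grows faster with $n$ than the threshold in their Theorem 4.12. With a fully adaptive sampler, Algorithm 2 also stores the $B$ block averages.

## 5 EXTENSION AND OPTIMALITY

Call a sampler *lazy* if $p^j$ is constant on each epoch $2^a\le j<2^{a+1}$. Examples are every fixed distribution, and HeteRSGD with its distribution refreshed at powers of two. For lazy samplers we can cancel the error to any order.

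**Higher-order features.** We use the letter $\alpha$ and two kinds of *special* letters:

- the *drift letters* $(\alpha_j^2),\dots,(\alpha_j^r)$;
- the *noise letters* $\alpha_j^{|\mathbf a|}\big((v^j)^{\mathbf a}-\mathbb E[(v^j)^{\mathbf a}|\mathcal F_{j-1}]\big)$, for multi-indices $\mathbf a\in\mathbb N^n$ with $1\le|\mathbf a|\le r$.

The conditional expectations are multinomial moments, so they are computable from $p^j$. Let $\mathcal W_s$ consist of the words of length at most $R$ that begin with a special letter, contain at most $r$ special letters, and contain at least one noise letter. Then $|\mathcal W_s|=O(R^r)$.

**Extrapolation.** Let

$$\mathcal E=\{a\beta+a'(1-\beta):a,a'\in\mathbb Z,\ a\ge1,\ a'\ge0\}.$$

List its elements below $\beta s/2$ as $\nu_1<\dots<\nu_Q$, where possibly $Q=0$, and put $\nu_0=0$. Let $K$ be the largest power of two with $2K\le k$. Set $\gamma=2^{-1/(2Q+2)}$ and $k_a=\lfloor2K\gamma^{2a}\rfloor$ for $0\le a\le Q$.

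On a single run, apply Algorithm 2 with $\mathcal W_s$ at each horizon $k_a$, and write the result as $\hat x_{k_a,\gamma}=\sum_j\pi_j^ax_j$. The output is $\tilde x_k=\sum_a\chi_a\hat x_{k_a,\gamma}$, where

$$\sum_{a=0}^Q\chi_a\sum_j\pi_j^a\,(j/K)^{-\nu_q}=\mathbf 1\{q=0\},\qquad q=0,\dots,Q. \tag{5.1}$$

**Theorem 5.1.** *Suppose Assumptions 2.1–2.4 hold with $\eta=0$ and some $s>1$, and that the sampler is lazy. Then for all $k\ge C$ the system (5.1) has a unique solution, and*

$$\|\tilde x_k-x^*\|_{L^2}\le Ck^{-\beta s/2}.$$

*Here $C$ depends only on $s$, $d$ and the quantities listed in Theorem 4.1.*

If the components are also infinitely differentiable, every polynomial rate is thus attained by an affine combination of ordinary SGD iterates. For a lazy sampler, the indices of an epoch can be drawn at its start. All weights are then available in advance, and the output can be accumulated in one vector of $\mathbb R^d$. The proof is in Appendix C.

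We next show that the exponent is optimal. Samplers and estimators may now use the indices, probabilities and costs, auxiliary randomness, and the values and all derivatives of every $f_i$ at the iterates so far.

**Theorem 5.2.** *Fix $s>1$, $\epsilon>0$, $w\in(0,1]$, a batch size, and schedules as in Assumption 2.3. There are $d,n,x_1$, a quadratic instance $f^0$, and instances $f^{k,\pm}$ for all large $k$, with the following properties.*

*(i) The instances satisfy Assumptions 2.2 and 2.4 with constants independent of $k$. Their minimizers and their component gradients at the minimizers are bounded independently of $k$.*

*(ii) Give all instances the same cost distributions. Take any sampler obeying Assumption 2.3 that, on $f^0$, almost surely has $\min_ip_i^j\ge w/n$ for all large $j$. Then all estimators $\check x_k$ based on the run up to $x_k$ satisfy*

$$\liminf_{k\to\infty}\ \max_\pm\ \mathbb P_{f^{k,\pm}}\Big(\|\check x_k-\arg\min f^{k,\pm}\|\ge k^{-\beta s/2-\epsilon}\Big)\ge\frac12 .$$

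Taking $w=w_1$ covers all samplers in Theorem 5.1. With $s=2$ it covers all samplers in Theorem 4.1 that have $\eta=0$. The theorem also applies to HeteRSGD with the schedules of (2.1) when $\max_ic_i/\min_ic_i<w^{-2}$, because its limit on $f^0$ is $p_i\propto c_i^{-1/2}$. The proof, in Appendix D, shows that the trajectory avoids a ball in which the minimizer can be moved unnoticed.

## 6 CONCLUSION

For finite sums, the $\mathrm{cost}^{-1/2}$ rate of importance-sampled SGD is a limitation of the averaging rule. Calibrated weights give a polynomially faster rate from the same run. For lazy samplers with probabilities bounded below, $\beta s/2$ is the optimal exponent that holds in all dimensions. Our results are theoretical and assume exact arithmetic. Improving their dependence on $n$ and testing calibration at moderate budgets remain open.

---

# Supplementary Materials

Throughout, $k$ is large, $\Delta_j=x_j-x^*$, and the positive constants $c,C$ may change from line to line. A quantity is *negligible* if its $L^2$-norm decays faster than every power of $k$.

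Since $t_0\ge\gamma k/2$, the step sizes in any block sum to between $\log^2k$ and $C\log^2k$. Hence, if the letters of a word satisfy $|\sigma_j^a|\le C_a\alpha_j$, then

$$|S^b_{\boldsymbol\sigma}(j)|\le C_1\cdots C_\ell\,\frac{(C\log^2k)^\ell}{\ell!}. \tag{S}$$

For every fixed $C$, the sum of $(C\log^2k)^\ell/\ell!$ over all $\ell$ is $\exp(O(\log^2k))$. Its part over $\ell>R$ is at most $2^{-R}$, which is negligible.

## A PROOFS FOR THE CALIBRATION STEP

**Lemma A.1.** *Let $\kappa,\Lambda\ge1$. Let $\psi_1,\dots,\psi_B\in\mathbb R^D$ be martingale differences for a filtration $(\mathcal G_b)$, with $\|\psi_b\|_1\le\Lambda$. Suppose that for every $\theta\in\mathbb R^D$,*

$$\mathbb E[\langle\theta,\psi_b\rangle^2|\mathcal G_{b-1}]\le\kappa\,\big(\mathbb E[|\langle\theta,\psi_b\rangle|\,|\mathcal G_{b-1}]\big)^2. \tag{A.1}$$

*Then for $\epsilon\in(0,1]$ the value of (3.2) is at least $(1-2\epsilon)B$, except with probability at most $(2\Lambda^2/\epsilon)^D\exp(-\epsilon^2B/(256\kappa))$.*

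*Proof.* By the minimax theorem, the value of (3.2) equals

$$\min_{\|\theta\|_\infty\le\Lambda}\ \max_{\omega\in[0,1]^B}\sum_b\omega_b(1-\langle\theta,\psi_b\rangle)=B-\max_{\|\theta\|_\infty\le\Lambda}\sum_b\min(\langle\theta,\psi_b\rangle,1). \tag{A.2}$$

Let $X$ be a random variable with $\mathbb EX=0$, $\mathbb E|X|=a$ and $\mathbb EX^2\le\kappa a^2$. For $\lambda=\epsilon/(128\kappa)$ we claim that

$$\mathbb E\exp(\lambda\min(X,1))\le\exp(\lambda\epsilon/2). \tag{A.3}$$

If $a\le8$, the inequality $e^y\le1+y+y^2$ for $y\le1$ bounds the left side by $1+64\kappa\lambda^2=1+\lambda\epsilon/2$. If $a>8$, let $Z=8\max(-X,0)/a$. Then $\mathbb EZ=4$, $\mathbb EZ^2\le64\kappa$ and $\min(X,1)\le1-Z$. The left side is therefore at most $e^\lambda(1-4\lambda+32\kappa\lambda^2)\le1$. This proves (A.3).

Fix $\theta$. Applying (A.3) conditionally and then Markov's inequality, the last sum in (A.2) exceeds $\epsilon B$ with probability at most $\exp(-\lambda\epsilon B/2)$. The cube $\|\theta\|_\infty\le\Lambda$ has an $\ell_\infty$-net of radius $\epsilon/\Lambda$ with at most $(2\Lambda^2/\epsilon)^D$ points. Moving $\theta$ to its nearest net point changes the sum by at most $\epsilon B$. A union bound completes the proof. □

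The next lemma will give (A.1) for arbitrary adaptive samplers.

**Lemma A.2.** *Let $d_1,\dots,d_N$ be real martingale differences whose conditional absolute means are deterministic numbers $a_l$. Then $\mathbb E|\sum_ld_l|\ge\frac1{10}(\sum_la_l^2)^{1/2}$.*

*Proof.* Let $M_l=d_1+\dots+d_l$, and assume $a:=(\sum_la_l^2)^{1/2}>0$. Define $F(x)=x^2/(2a)$ for $|x|\le a$ and $F(x)=|x|-a/2$ otherwise. The function $F_x(y)=F(x+y)-F(x)-F'(x)y$ is convex and nonnegative, and it vanishes at $0$. In particular $F_x(y)\ge F_x(y_+)$.

The conditional mean of $(d_l)_+$ is $a_l/2\le a/2$. On the event $|M_{l-1}|\le a/2$, Jensen's inequality therefore bounds the conditional mean of $F_{M_{l-1}}(d_l)$ below by $a_l^2/(8a)$. Since $\mathbb E|M_{l-1}|\le\mathbb E|M_N|$,

$$\mathbb E|M_N|\ge\mathbb EF(M_N)=\sum_l\mathbb EF_{M_{l-1}}(d_l)\ge\frac a8\Big(1-\frac{2\mathbb E|M_N|}a\Big).$$

Rearranging gives the claim. □

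**Proposition A.3.** *Let $\epsilon_k=k^{-(1-\beta-\eta)/3}$. Consider either $\mathcal W$ under Assumption 2.3, or $\mathcal W_s$ with $\eta=0$ and $p^j$ constant on $t_0\le j<k$. Then $\mathbb E[\psi_b|\mathcal F_{t_{b-1}-1}]=0$, and:*

*(i) with probability tending to one, $\sum_b|\hat\omega_b-1/B|\le2\epsilon_k$;*

*(ii) if $\Theta$ is a possibly random matrix whose columns have norm at most $C^R$, then $\Theta\sum_b\hat\omega_b\psi_b$ is negligible;*

*(iii) for all random vectors $y_b$, $\|\sum_b\hat\omega_by_b\|_{L^2}\le\sqrt2\max_b\|y_b\|_{L^2}$.*

*Proof.* In both cases the number $D$ of features is polylogarithmic in $k$, and (S) gives $\|\psi_b\|_1\le\Lambda$. We check the centering and (A.1) conditionally on $\mathcal F_{t_{b-1}-1}$, with $\kappa\le C/w_k$.

For $\mathcal W$, we have $\langle\theta,\psi_b\rangle=\sum_l\langle\theta^l,v^l\rangle$, where the $\theta^l\in\mathbb R^n$ are deterministic with coordinate sum zero. Expose the draws one at a time. A draw $I$ at iteration $l$ contributes $\theta^l_I/(mp^l_I)$. This has conditional mean zero, conditional absolute mean $\|\theta^l\|_1/m$, and conditional second moment at most $(n/w_k)(\|\theta^l\|_1/m)^2$. Lemma A.2 gives (A.1) with $\kappa=100n/w_k$.

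For $\mathcal W_s$, the batches are conditionally independent, and each ordered batch has probability at least $(w_1/n)^m$. Each product in $S^b_{\boldsymbol\sigma}$ has between $1$ and $r$ centered factors, taken from distinct batches. So the features are centered.

We use the following consequence of hypercontractivity (O'Donnell, 2014, Theorem 10.22). Consider independent finite-valued variables whose atoms all have probability at least $\lambda$. If $X$ is a sum of functions each depending on at most $r$ of these variables, then $\mathbb EX^2\le\kappa(r,\lambda)(\mathbb E|X|)^2$. This gives (A.1) with a constant $\kappa$.

The vector $\psi_b$ is $\mathcal F_{t_{b+1}-1}$-measurable. Hence the odd blocks and the even blocks each form a martingale difference sequence. Apply Lemma A.1 to each with $\epsilon=\epsilon_k/2$. We have

$$\epsilon_k^2B/\kappa\ge ck^{(1-\beta-\eta)/3}/\log^2k,$$

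whereas $D\log(4\Lambda^2/\epsilon_k)$ is polylogarithmic. Concatenating the two maximizers shows that (3.2) has value at least $(1-\epsilon_k)B$, outside an event of probability at most $\exp(-k^{(1-\beta-\eta)/4})$.

Outside that event no reset occurs, and

$$\sum_b\omega_b\ge(1-\epsilon_k)B,\qquad\Big\|\sum_b\hat\omega_b\psi_b\Big\|_1\le2/\Lambda.$$

Since $\hat\omega_b\ge\omega_b/B$, the first inequality gives (i). On the exceptional event, the norm in the second inequality is at most $\Lambda=\exp(O(\log^4k))$. Its $L^2$-norm is thus at most $3/\Lambda$, which gives (ii). Finally, $\hat\omega_b\le2/B$ always holds, so (iii) follows from Jensen's inequality. □

## B PROOFS FOR RESULTS IN SECTION 4

We begin with two standard estimates. Put $\delta_j=\alpha_j/w_j$, which tends to zero.

**Lemma B.1.** *Under Assumptions 2.2 and 2.3, $\mathbb E\|\Delta_j\|^{2q}\le C_q\delta_j^q$ for every integer $q\ge1$.*

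*Proof.* For $a\ge1$, Jensen's inequality over the batch gives

$$\mathbb E[\|g_j\|^a|\mathcal F_{j-1}]\le\frac1n\sum_i(np_i^j)^{1-a}\|\nabla f_i(x_j)\|^a\le Cw_j^{1-a}(1+\|\Delta_j\|^a).$$

Taylor's theorem gives

$$\|\Delta_{j+1}\|^{2q}\le\|\Delta_j\|^{2q}-2q\alpha_j\|\Delta_j\|^{2q-2}\langle\Delta_j,g_j\rangle+C\alpha_j^2\|\Delta_j\|^{2q-2}\|g_j\|^2+C\alpha_j^{2q}\|g_j\|^{2q}.$$

By strong convexity, the conditional mean of the right side is at most

$$(1-2q\mu\alpha_j)\|\Delta_j\|^{2q}+C\alpha_j\Big[\delta_j\|\Delta_j\|^{2q-2}(1+\|\Delta_j\|^2)+\delta_j^{2q-1}(1+\|\Delta_j\|^{2q})\Big].$$

This bounds the moments over any fixed number of initial steps. For large $j$, Young's inequality bounds it further by $(1-\mu\alpha_j)\|\Delta_j\|^{2q}+C\alpha_j\delta_j^q$. Since $\delta_j^q-\delta_{j+1}^q=o(\alpha_j\delta_j^q)$, induction finishes the proof. □

**Lemma B.2.** *Let $y_{j+1}=(I-\alpha_jA)y_j+\alpha_j(\varphi_j+\zeta_j)$ for $j\ge\tau$. Suppose that $A$ is deterministic, that $\|I-\alpha_jA\|\le1-c\alpha_j$ in a Euclidean norm, and that the $\zeta_j$ are martingale differences. Then*

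$$\|y_j\|_{L^2}\le e^{-c\sum_{\tau\le l<j}\alpha_l}\|y_\tau\|_{L^2}+\frac1c\max_{\tau\le l<j}\|\varphi_l\|_{L^2}+\sqrt{\frac{\alpha_\tau}c}\max_{\tau\le l<j}\|\zeta_l\|_{L^2}.$$

*Proof.* Unroll the recursion and use $\sum_{\tau\le l<j}\alpha_l\prod_{l<l'<j}(1-c\alpha_{l'})\le1/c$. Apply the triangle inequality to the $\varphi_l$ terms and orthogonality to the $\zeta_l$ terms. □

*Proof of Theorem 4.1.* Write $g_j=H\Delta_j+\xi_j+\varphi_j+\zeta_j$, where

$$\xi_j=\frac1n\sum_iv_i^j\nabla f_i(x^*),\qquad\varphi_j=\nabla f(x_j)-H\Delta_j,\qquad\zeta_j=\frac1n\sum_i(v_i^j-1)\big(\nabla f_i(x_j)-\nabla f_i(x^*)\big).$$

Both $\xi_j$ and $\zeta_j$ are martingale differences. The assumptions and Lemma B.1 give

$$\|\xi_j\|_{L^2}^2\le C/w_j,\qquad\|\varphi_j\|_{L^2}\le C\delta_j,\qquad\|\zeta_j\|_{L^2}^2\le C\delta_j/w_j.$$

Let $\tau=\lceil\gamma k/4\rceil$. Define $z_\tau=0$ and $z_{j+1}=(I-\alpha_jH)z_j-\alpha_j\xi_j$. The difference $u_j=\Delta_j-z_j$ satisfies

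$$u_{j+1}=(I-\alpha_jH)u_j-\alpha_j(\varphi_j+\zeta_j). \tag{B.1}$$

Lemma B.2 yields

$$\|z_j\|_{L^2}\le C\sqrt{\delta_k},\qquad\|u_j\|_{L^2}\le C\delta_k\qquad(t_0\le j\le k+1). \tag{B.2}$$

Since $\sum_i\nabla f_i(x^*)=0$, we have $\alpha_j\xi_j=\frac1n\sum_i\sigma_j^{(i)}\nabla f_i(x^*)$. Let $(i,\ell)$ denote the word $(\sigma^{(i)},\alpha,\dots,\alpha)$ of length $\ell$. For $j\in J_b$, unrolling and expanding the matrix products gives

$$z_j=\prod_{t_{b-1}\le l<j}(I-\alpha_lH)\,z_{t_{b-1}}-\frac1n\sum_i\sum_{\ell\ge1}S^b_{(i,\ell)}(j)\,(-H)^{\ell-1}\nabla f_i(x^*).$$

The first product has norm at most $\exp(-\mu\log^2k)$. The terms with $\ell>R$ are negligible by (S).

Thus the average of $z_j$ over $J_b$ equals $\Theta\psi_b$ up to an error that is negligible uniformly in $b$. The matrix $\Theta$ does not depend on $b$, and its columns have norm at most $C^R$. By Proposition A.3(ii) and (iii),

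$$\hat x_{k,\gamma}-x^*=\sum_b\hat\omega_b\bar u_b+\text{a negligible term}, \tag{B.3}$$

where $\bar u_b$ is the average of $u_j$ over $J_b$. Now (B.2) and Proposition A.3(iii) give the bound $C\delta_k$. Inequality (4.1) follows from $\|H\|\le L$ and $\mathbb E[\mathrm{cost}_k]=O(k)$. □

*Proof of Theorem 4.2.* We first reduce to $\eta=0$. Given $j_0$, modify the sampler so that it switches permanently to $p^*$ at the first $j\ge j_0$ with $\min_ip_i^j<\frac12\min_ip_i^*$. The modified sampler converges to $p^*$ and has a constant lower bound. It agrees forever with the original with probability tending to one as $j_0\to\infty$. Algorithm 2 does not use $w_j$, so it suffices to treat the modified sampler. We may thus take $\delta_j\le C\alpha_j$ and $\xi_j$ bounded.

An overline without a block index denotes the uniform average over $t_1\le j\le k$. Note that $\bar\alpha/\alpha_k\to C_{\beta,\gamma}$.

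We have $|\hat\omega_b-1/B|\le1/B$. By Proposition A.3(i) and Cauchy–Schwarz, with probability tending to one,

$$\Big\|\sum_b\hat\omega_b\bar u_b-\bar u\Big\|\le\sqrt{2\epsilon_k}\,\Big(\frac1B\sum_b\|\bar u_b\|^2\Big)^{1/2}.$$

So (B.2) and (B.3) give $\hat x_{k,\gamma}-x^*=\bar u+o_p(\alpha_k)$.

Two facts will be used twice.

- If $\mathbb E\|y_j\|\le C\alpha_k$, summation by parts shows that the average of $(y_{j+1}-y_j)/\alpha_j$ is $O_p(1/k)=o_p(\alpha_k)$.
- The average of martingale differences with $L^2$-norm $O(\sqrt{\alpha_k})$ is $O_p(\sqrt{\alpha_k/k})=o_p(\alpha_k)$.

Applied to (B.1), they give $H\bar u=-\bar\varphi+o_p(\alpha_k)$.

Next, $\varphi_j=\frac12T[\Delta_j\Delta_j^T]+\|\Delta_j\|^2\varepsilon(\Delta_j)$, where the function $\varepsilon$ is bounded and tends to zero at the origin. By Cauchy–Schwarz and Lemma B.1, the last term has expected norm $o(\alpha_k)$. With $Z_j=z_jz_j^T$, (B.2) gives $\mathbb E\|\Delta_j\Delta_j^T-Z_j\|=O(\alpha_k^{3/2})$. Hence $\bar\varphi=\frac12T[\bar Z]+o_p(\alpha_k)$.

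Finally,

$$\frac{Z_{j+1}-Z_j}{\alpha_j}=-HZ_j-Z_jH+\alpha_jHZ_jH+\alpha_j\xi_j\xi_j^T-(I-\alpha_jH)z_j\xi_j^T-\xi_jz_j^T(I-\alpha_jH),$$

and $\mathbb E[\xi_j\xi_j^T|\mathcal F_{j-1}]=G(p^j)/m\to G(p^*)/m$ almost surely. The two facts give $H\bar Z+\bar ZH=\bar\alpha G(p^*)/m+o_p(\alpha_k)$. Therefore $\bar Z=\bar\alpha\Sigma(p^*)/m+o_p(\alpha_k)$, and

$$\hat x_{k,\gamma}-x^*=-\frac{C_{\beta,\gamma}\,\alpha_k}{2m}H^{-1}T[\Sigma(p^*)]+o_p(\alpha_k).$$

Proposition 4.7 of Chen et al. (2023) states that $\mathrm{cost}_k/(mk)\to c(p^*)$ almost surely when $p^j\to p^*$. Multiplying by $\mathrm{cost}_k^\beta$ completes the proof. □

## C PROOF FOR THEOREM 5.1

We work on the epoch $K\le j<2K$, where $K>k/4$. There the distribution $p^j$ is constant and $\mathcal F_{K-1}$-measurable, and the $v^j$ are bounded.

**Step 1: a linear recursion.** Let $Y_j=(\Delta_j,\Delta_j^{\otimes2},\dots,\Delta_j^{\otimes r})$. By Assumption 2.4,

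$$\Delta_{j+1}=\Delta_j-\frac{\alpha_j}n\sum_iv_i^jP_i(\Delta_j)+O(\alpha_j\|\Delta_j\|^s).$$

The coefficients of $P_i$ are bounded in terms of the permitted quantities, since $P_i$ is bounded on the unit ball.

Take tensor powers of this identity. Every term other than a pure power of $\Delta_j$ carries a factor $\alpha_j$. The terms that have degree greater than $r$ in $\Delta_j$, or that contain the Taylor remainder, are $O(\alpha_j(\|\Delta_j\|^s+\|\Delta_j\|^{rs}))$. By Lemma B.1,

$$Y_{j+1}=Y_j+\sum_{1\le|\mathbf a|\le r}\alpha_j^{|\mathbf a|}(v^j)^{\mathbf a}(M_{\mathbf a}Y_j+N_{\mathbf a})+\alpha_j\varrho_j,\qquad\|\varrho_j\|_{L^2}\le C\alpha_K^{s/2},$$

with deterministic matrices $M_{\mathbf a}$ and vectors $N_{\mathbf a}$.

The map $\frac1n\sum_iP_i$ has constant term $0$ and linear part $H$. Consequently $\sum_{|\mathbf a|=1}N_{\mathbf a}=0$, and $A:=-\sum_{|\mathbf a|=1}M_{\mathbf a}$ is block upper triangular. Its diagonal blocks are the Kronecker sums $\sum I\otimes\dots\otimes H\otimes\dots\otimes I\succeq\mu I$.

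Weight the $\ell$-th tensor block by the $\ell$-th power of a sufficiently large constant. This gives a Euclidean norm in which $\langle Ay,y\rangle\ge\frac\mu2\|y\|^2$. In that norm, $\|I-\alpha_jA\|\le1-\mu\alpha_j/4$ for large $K$.

Split each $(v^j)^{\mathbf a}$ into its conditional mean and its centered part. The mean is $1$ when $|\mathbf a|=1$. We obtain

$$Y_{j+1}=(I-\alpha_jA)Y_j+\sum_{\sigma\text{ special}}\sigma_j(M_\sigma Y_j+N_\sigma)+\alpha_j\varrho_j, \tag{C.1}$$

where $M_\sigma$ and $N_\sigma$ are bounded, $\mathcal F_{K-1}$-measurable and independent of $j$.

**Step 2: the fluctuation of a block.** Fix a horizon $k_a$ and a block $b$. The indices averaged at this horizon satisfy

$$j/K\in I_a:=[2\gamma^{2a+1},2\gamma^{2a}]\subset[1/\gamma,2].$$

Since $h=o(K)$, we also have $t_0\ge K$.

Set $Y^{(0)}=0$. For $1\le q\le r$, define $Y^{(q)}_{t_{b-1}}=0$ and

$$Y^{(q)}_{j+1}=(I-\alpha_jA)Y^{(q)}_j+\sum_{\sigma\text{ special}}\sigma_j(M_\sigma Y_j^{(q-1)}+N_\sigma).$$

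The errors $E^{(q)}=Y-Y^{(q)}$ satisfy

$$E^{(q)}_{j+1}=(I-\alpha_jA)E^{(q)}_j+\sum_{\sigma\text{ special}}\sigma_jM_\sigma E_j^{(q-1)}+\alpha_j\varrho_j.$$

The noise letters contribute martingale differences, and the drift letters are $O(\alpha_j^2)$. For any $\tau\ge t_{b-1}$, Lemma B.2 therefore gives

$$\|E_j^{(q)}\|_{L^2}\le e^{-c\sum_{\tau\le l<j}\alpha_l}\|E_\tau^{(q)}\|_{L^2}+C\sqrt{\alpha_K}\max_{\tau\le l<j}\|E_l^{(q-1)}\|_{L^2}+C\alpha_K^{s/2}.$$

We know that $\|E_j^{(0)}\|_{L^2}\le C\sqrt{\alpha_K}$. Taking $\tau=t_{b-1}$ shows that the same bound holds for every $q\le r$.

Now let $\tau_q=t_{b-1}+\lfloor qh/r\rfloor$ and take $\tau=\tau_{q-1}$. For $j\ge\tau_q$ the first term is negligible. Induction on $q$ gives

$$\|E_j^{(q)}\|_{L^2}\le C\big(\alpha_K^{(q+1)/2}+\alpha_K^{s/2}\big)\qquad(\tau_q\le j<t_{b+1}).$$

As $r+1\ge s$ and $\tau_r=t_b$, we conclude that $\|Y_j-Y_j^{(r)}\|_{L^2}\le C\alpha_K^{s/2}$ on $J_b$.

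With $M_\alpha=-A$, unrolling the recursions gives

$$Y_j^{(r)}=\sum_{\boldsymbol\sigma}S^b_{\boldsymbol\sigma}(j)\,M_{\sigma^\ell}\cdots M_{\sigma^2}N_{\sigma^1}.$$

The sum runs over the words that begin with a special letter and contain at most $r$ special letters. There are at most $C^\ell$ words of length $\ell$, and each has a coefficient of norm at most $C^\ell$.

By (S), the words longer than $R$ contribute a negligible amount. The words without a noise letter contribute an $\mathcal F_{K-1}$-measurable vector. The remaining words are exactly $\mathcal W_s$. Average over $J_b$ and keep the first tensor block:

$$X_b-x^*=\Theta\psi_b+y_b+O_{L^2}(\alpha_K^{s/2}).$$

Here $\Theta$ and $y_b$ are $\mathcal F_{K-1}$-measurable. The matrix $\Theta$ does not depend on $b$, and its columns have norm at most $C^R$. Since $\psi_b$ is conditionally centered, taking conditional expectations identifies $y_b$ and gives

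$$X_b-x^*=\Theta\psi_b+\mathbb E[X_b-x^*|\mathcal F_{K-1}]+O_{L^2}(\alpha_K^{s/2}). \tag{C.2}$$

**Step 3: the mean.** Write $M_\ell,N_\ell$ for the coefficients of the drift letter $(\alpha_j^\ell)$. For a sequence $V$, define its residual

$$\mathcal R_j[V]=\frac{V_{j+1}-V_j}{\alpha_j}+AV_j-\sum_{\ell=2}^r\alpha_j^{\ell-1}(M_\ell V_j+N_\ell).$$

By (C.1), the sequence $\bar Y_j=\mathbb E[Y_j|\mathcal F_{K-1}]$ has residual $O_{L^2}(\alpha_K^{s/2})$.

The residual of the zero sequence is a combination of powers $j^{-\nu}$ with $\nu\in\mathcal E$. For $\nu\in\mathcal E$, adding $Uj^{-\nu}$ to a sequence changes its residual by

$$AUj^{-\nu}+\frac U{\alpha_1}\sum_{a\ge1}\binom{-\nu}aj^{-\nu-(a-\beta)}-\sum_{\ell=2}^r\alpha_1^{\ell-1}M_\ell U\,j^{-\nu-(\ell-1)\beta}.$$

Because $a-\beta=(a-1)\beta+a(1-\beta)$, every exponent after the first belongs to $\mathcal E$ and exceeds $\nu$. The matrix $A$ is invertible, so we can remove the powers $\nu_1,\dots,\nu_Q$ one after another. This produces

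$$V_j=\sum_{q=1}^QU_qj^{-\nu_q},\qquad\mathcal R_j[V]=O(j^{-\beta s/2}),$$

with bounded $\mathcal F_{K-1}$-measurable vectors $U_q$. Subtracting the two residual equations gives

$$\|\bar Y_{j+1}-V_{j+1}\|_{L^2}\le(1-\mu\alpha_j/4+C\alpha_j^2)\|\bar Y_j-V_j\|_{L^2}+C\alpha_j\alpha_K^{s/2}.$$

Iterating from $j=K$, we find

$$\|\bar Y_j-V_j\|_{L^2}\le C\alpha_K^{s/2}\qquad(K/\gamma\le j\le2K). \tag{C.3}$$

**Step 4: extrapolation.** Let $U_q'$ be the first tensor block of $U_q$. Proposition A.3, (C.2) and (C.3) give, for each $a$,

$$\hat x_{k_a,\gamma}-x^*=\sum_{q=1}^QU_q'\sum_j\pi_j^aj^{-\nu_q}+O_{L^2}(\alpha_K^{s/2}). \tag{C.4}$$

By multilinearity, the determinant of (5.1) is an average of determinants $\det(y_a^{-\nu_q})_{q,a}$ with $y_a\in I_a$. By Rolle's theorem, a nonzero combination of $Q+1$ distinct real powers has at most $Q$ positive zeros. The intervals $I_a$ are disjoint, so none of these determinants vanishes. On the compact connected set $\prod_aI_a$ they therefore have one sign and are bounded away from zero.

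It follows that (5.1) has a unique solution, with $|\chi_a|\le C$. Multiply (C.4) by $\chi_a$ and sum over $a$. By (5.1), $\sum_a\chi_a=1$ and all the power terms cancel. What remains is $O_{L^2}(k^{-\beta s/2})$. □

## D PROOF FOR THEOREM 5.2

**The quadratic instance.** Choose an integer $q\ge\max(4,2s/\epsilon)$, and put

$$d_0=\lceil16(q+1)/w\rceil,\qquad d=d_0+1,\qquad n=2d_0,\qquad\lambda=\min\{1,w_1/(2\alpha_1)\}.$$

Let $b_1,\dots,b_n$ enumerate the signed coordinate vectors $\pm e_1,\dots,\pm e_{d_0}$. Set $f_i^0(x)=\frac\lambda2\|x\|^2+\langle b_i,x\rangle$ and $x_1=e_d$. The minimizer is $0$, and

$$x_{j+1}=(1-\lambda\alpha_j\bar v^j)x_j-\alpha_j\xi_j,\qquad\xi_j=\frac1n\sum_iv_i^jb_i.$$

Since $\lambda\alpha_j\bar v^j\le\lambda\alpha_j/w_j\le1/2$, the last coordinate of $x_j$ never vanishes. In particular $x_j\ne0$ for all $j$.

**The trajectory avoids a small ball.** Let $\delta=k^{-\beta/2-1/q}$. We claim that, almost surely, $\|x_k\|>\delta$ for all large $k$.

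We may assume that $p_i^j\ge w/n$ for all $j\ge j_0$, with $j_0$ deterministic. To see this, switch to uniform sampling at the first violation after $j_0$. The probability that a switch occurs tends to zero as $j_0\to\infty$.

Under this assumption, $\bar v^j$ and $\xi_j$ are bounded. The conditional covariance $\Gamma_j=G(p^j)/m$ of $\xi_j$ satisfies

$$\operatorname{Tr}\Gamma_j=\frac1{mn^2}\sum_i\frac1{p_i^j}\ge\frac1m,\qquad\|\Gamma_j\|\le\frac1{mwd_0}.$$

For $k/2\le j\le k$, let $W_j=\|x_j\|^2+\delta^2$. Because $1/q<\beta/2$, we have $\alpha_j/\delta\to0$ uniformly on this range. Thus

$$y_j:=\frac{W_{j+1}-W_j}{W_j}=\frac{-2\alpha_j\langle x_j,\xi_j\rangle+\alpha_j^2\|\xi_j\|^2}{W_j}+O(\alpha_j)$$

tends to zero uniformly. Moreover,

$$\mathbb E[y_j|\mathcal F_{j-1}]\ge\frac{\alpha_j^2}{mW_j}-C\alpha_j,\qquad\mathbb E[y_j^2|\mathcal F_{j-1}]\le\Big(\frac8{wd_0}+o(1)\Big)\frac{\alpha_j^2}{mW_j}+C\alpha_j^2.$$

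For small $|y|$ we have $(1+y)^{-q}\le1-qy+q(q+1)y^2$. The choices of $d_0$ and $q$ then give

$$\mathbb E[W_{j+1}^{-q}|\mathcal F_{j-1}]\le W_j^{-q}\Big(1+C\alpha_j-\frac{\alpha_j^2}{mW_j}\Big)\le(1-\alpha_j)W_j^{-q}+C'\alpha_j^{1-q}.$$

For the last inequality, treat $W_j\le\alpha_j/(m(C+1))$ and its complement separately. Iterating from $j=\lceil k/2\rceil$ yields

$$\mathbb EW_k^{-q}\le\exp(-ck^{1-\beta})\,\delta^{-2q}+C\alpha_k^{-q}\le C\alpha_k^{-q}.$$

Hence $\mathbb P(\|x_k\|\le\delta)\le(2\delta^2)^q\,\mathbb EW_k^{-q}=O(k^{-2})$. The Borel–Cantelli lemma proves the claim.

Since no iterate equals $0$, the claim implies $\inf_jj^{\beta/2+1/q}\|x_j\|>0$ almost surely. With $\varsigma_k=k^{-\beta/2-2/q}$, the event

$$\Omega_k=\Big\{\min_{j\le k}\|x_j\|>\varsigma_k\Big\}$$

therefore has probability tending to one under $f^0$.

**Two indistinguishable instances.** Fix a smooth function $\Phi$ supported in the unit ball, with $\Phi(y)=\langle e_1,y\rangle$ for $\|y\|\le1/2$. Define

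$$f_i^{k,\pm}(x)=f_i^0(x)\pm\lambda\varsigma_k^{s+1}\Phi(x/\varsigma_k).$$

The Hessians change by $O(\varsigma_k^{s-1})$. For large $k$, the components are thus $\lambda/2$-strongly convex and $2\lambda$-smooth. By scaling, the $r$-th derivative of $x\mapsto\varsigma_k^s\nabla\Phi(x/\varsigma_k)$ has an $(s-r)$-Hölder constant independent of $k$, which gives Assumption 2.4. The minimizers are $\mp\varsigma_k^se_1$, and the component gradients there are the $b_i$. This proves (i).

Run the sampler and the estimator on $f^0$, $f^{k,+}$ and $f^{k,-}$ with the same underlying randomness. The three instances agree outside the ball of radius $\varsigma_k$. By induction on $j$, on $\Omega_k$ the three runs have the same iterates and observations up to $x_k$. They therefore produce the same estimate $\check x_k$.

The two perturbed minimizers are at distance $2\varsigma_k^s\ge2k^{-\beta s/2-\epsilon}$. On $\Omega_k$, the estimate is thus at distance at least $k^{-\beta s/2-\epsilon}$ from one of them. The two error probabilities sum to at least $\mathbb P(\Omega_k)\to1$, which proves (ii). □
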